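\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=27mm]{geometry}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\ep}{\varepsilon}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A short proof of Brown's (in)admissibility boundary\\
under scale mixtures of Gaussian priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brown (1971) gave an integral test for admissibility of generalized Bayes
estimators of a multivariate normal mean under quadratic loss. Maruyama and
Strawderman (2021) proved the test directly for a three-parameter family of
scale mixtures of normal priors, apart from some boundary cases. We give a much
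shorter self-contained proof that covers the whole family. At the boundary, the
argument reduces to the finiteness of one chi-square moment. It uses only the
growth of the mixing measure, which need not be regularly varying or even have
a density.
\end{abstract}

\section{Introduction}\label{sec:intro}
\citet{Brown} related admissibility of an estimator of a normal mean to
recurrence of a diffusion. The best known consequence of his theory is an
integral test for spherically symmetric priors. This paper gives an elementary
proof of that test for the scale mixtures of normals studied by \citet{MS}.

Let $X\sim N_d(\mu,I)$ with $d\geq1$, and let
$R(\mu,\delta)=E_\mu\|\delta(X)-\mu\|^2$. As the loss is convex, only
non-randomized estimators need be considered. The prior density is
\begin{equation}\label{prior}
 \pi(\mu)=\int_0^\infty g^{-d/2}\exp\left(-\frac{\|\mu\|^2}{2g}\right)\Pi(\rd g),
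\end{equation}
where $\Pi$ is always a non-zero measure on $(0,\infty)$ with
$\int_0^\infty(g+1)^{-d/2}\Pi(\rd g)<\infty$. The marginal density of $X$ is
$m_\pi(\|x\|^2)$, where
\begin{equation}\label{marginal}
 m_\pi(w)=\int_0^\infty(g+1)^{-d/2}\exp\left(-\frac{w}{2(g+1)}\right)\Pi(\rd g).
\end{equation}
Throughout, we write $w=\|x\|^2$ and $\lambda=1/(g+1)$. Dividing the measure
integrated in \eqref{marginal} by $m_\pi(w)$ gives the posterior distribution
of $g$, with expectation $E[\,\cdot\mid x]$. The generalized Bayes estimator is
\begin{equation}\label{estimator}
 \delta_\pi(x)=x+\nabla_x\log m_\pi(\|x\|^2)=\left(1-E[\lambda\mid x]\right)x.
\end{equation}
Its risk is finite because $\|\delta_\pi(x)\|\leq\|x\|$.

For these priors, Brown's test says that $\delta_\pi$ is inadmissible when
\begin{equation}\label{brown}
 \int_1^\infty\frac{\rd t}{t^{d/2}m_\pi(t)}
\end{equation}
converges, and admissible when \eqref{brown} diverges and the risk is bounded.
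Several authors have sought proofs that avoid diffusions. \citet{DS} obtained
the inadmissibility half from a Riccati equation. \citet{BH} proved
admissibility by the method of \citet{Blyth}, under a growth condition and a
flatness condition on the prior. Their conditions exclude Stein's prior
$\|\mu\|^{2-d}$, which \citet{MT} and \citet{Maruyama} reached with more
refined sequences of proper priors.

The closest earlier work is \citet{MS}; see also the monograph of \citet{MKS}.
Our comparisons and theorem numbers refer to the arXiv version of the former.
It concerns the mixing densities
\begin{equation}\label{family}
 \pi(g;a,b,c)=(g+1)^a\left(\frac{g}{g+1}\right)^b\{\log(g+1)+1\}^c,
 \qquad a<\frac d2-1,\quad b>-1,\quad c\in\mathbb{R},
\end{equation}
and its main result, Theorem 1.1 there, can be stated as follows.

\begin{thm}\label{thm:main}
Let $\Pi(\rd g)=\pi(g;a,b,c)\,\rd g$ as in \eqref{family}. The following are
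equivalent.
\begin{enumerate}
\item[\rm(i)] The estimator $\delta_\pi$ is admissible.
\item[\rm(ii)] The integral \eqref{brown} diverges.
\item[\rm(iii)] The integral $\int_1^\infty\rd g/\{g\pi(g;a,b,c)\}$ diverges.
\item[\rm(iv)] Either $a<0$, or $a=0$ and $c\leq1$.
\end{enumerate}
\end{thm}

The difficult part is admissibility for $a=0$ and $|c|\leq1$. Maruyama and
Strawderman apply Blyth's method with an iterated-logarithm cutoff. An
integration by parts in $g$ produces four terms, each with its own dominating
function, and one of them needs a second-order asymptotic analysis when $c=1$.
The integration by parts requires $b\geq0$, so that for $-1<b<0$ these cases
still rest on Brown's theorem. A Tauberian theorem connects (ii) and (iii).

The proof below needs none of these steps. We weight $\Pi$ by the power
$\lambda^\ep$ and use two observations. First, $\lambda^\ep=w^{-\ep}Y^\ep$,
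where $w$ is a function of the data and $Y=\lambda w$ is $\chi^2_d$ for every
$g$. Hence the error caused by the weight is controlled by a chi-square moment,
whatever $\Pi$ may be. Second, this error only has to stay bounded as
$\ep\downarrow0$; it need not tend to zero. This is why $c=1$ requires no
separate treatment. The outcome is Theorem \ref{thm:boundary}: for $d\geq3$ and
an arbitrary mixing measure, $\delta_\pi$ is admissible if
$\liminf_{\ep\downarrow0}\ep^2M_\ep<\infty$, where
\begin{equation}\label{M}
 M_\ep=\int_0^\infty\frac{\Pi(\rd g)}{(g+1)^{1+\ep}}.
\end{equation}

Section \ref{sec:inad} proves
(i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv), and Section
\ref{sec:ad} proves (iv)$\Rightarrow$(i). Appendix \ref{sec:proof} contains the
proof of Theorem \ref{thm:boundary}, and Appendix \ref{sec:lemma} three
elementary facts about the family \eqref{family}.

\section{Inadmissibility}\label{sec:inad}
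The result of this section is due to \citet{Brown}. The proof is a variant, for
the priors \eqref{prior}, of the Riccati argument of \citet{DS} that is also
used by \citet{MS}. Replacing $t^{d/2}$ by $(t+1)^{d/2}$ removes the
singularity at the origin and gives a strict improvement in one step.

\begin{thm}\label{thm:inad}
For any mixing measure $\Pi$, the estimator $\delta_\pi$ is inadmissible if
\eqref{brown} converges.
\end{thm}

Together with Parts \ref{B1} and \ref{B2} of Lemma \ref{lem:family}, this gives
three of the four implications.

\begin{corollary}\label{cor:inad}
In Theorem \ref{thm:main},
{\rm(i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv)}.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:inad}]
By \eqref{marginal}, $m=m_\pi$ is smooth, positive and decreasing on
$[0,\infty)$, and $|m'|\leq m/2$. Put
\[
 u(w)=1+\int_w^\infty\frac{\rd t}{(t+1)^{d/2}m(t)},\qquad
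 k(w)=-\frac{u'(w)}{u(w)}=\frac{1}{(w+1)^{d/2}m(w)u(w)}>0.
\]
Logarithmic differentiation gives
\begin{equation}\label{riccati}
 \frac{k'}{k}+\frac{m'}{m}=k-\frac{d}{2(w+1)}.
\end{equation}
Integrating over $[w,w+1]$ only, we see that $u(0)\geq(w+2)^{-d/2}/m(w)$. Thus
$k\leq2^{d/2}u(0)$, and $k'$ is bounded by \eqref{riccati}. So
$\gamma(x)=-k(\|x\|^2)x$ and its first derivatives have polynomial growth, and
the identity $E_\mu[(X-\mu)^\T\gamma(X)]=E_\mu[\operatorname{div}\gamma(X)]$ of
\citet{Stein} applies. With $w=\|X\|^2$, \eqref{estimator} and \eqref{riccati}
give, for every $\mu$,
\begin{align*}
 R(\mu,\delta_\pi+\gamma)-R(\mu,\delta_\pi)
 &=E_\mu\left[wk^2-2(dk+2wk')-4wk\frac{m'}{m}\right]\\
 &=-E_\mu\left[3wk^2+\frac{2dk}{w+1}\right]<0.\qedhere
\end{align*}
\end{proof}

\section{Admissibility}\label{sec:ad}
Subsection \ref{sec:blyth} derives an inequality satisfied by any estimator
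that is as good as $\delta_\pi$. Subsection \ref{sec:general} applies it with
$\ep=0$, and Subsection \ref{sec:boundary} with $\ep\downarrow0$.

\subsection{A variant of Blyth's method}\label{sec:blyth}
Let $E_g$ denote expectation under $X\sim N_d(0,(g+1)I)$, and let $P$ be the
$\sigma$-finite joint measure of $(x,g)$, given by
\[
 \int f\,\rd P=\int_0^\infty E_g[f(X,g)]\,\Pi(\rd g).
\]
The $x$-marginal of $P$ has a positive density proportional to
$m_\pi(\|x\|^2)$, and $\int f\,\rd P=\int E[f\mid x]\,\rd P$ when $f$ is
non-negative or integrable. We ignore the null set $\{x=0\}$. For $\ep\geq0$,
define
\[
 Y=\lambda w,\qquad
 S=(1-\lambda)x-\delta_\pi(x)=(E[\lambda\mid x]-\lambda)x,\qquad
 V_\ep=\lambda^{\ep/2}(1-Y^{-\ep})S.
\]
Then $E[S\mid x]=0$, and $Y\sim\chi^2_d$ under $E_g$ for every $g$.

\begin{lem}\label{lem:blyth}
Suppose that $R(\mu,\delta_\pi+\gamma)\leq R(\mu,\delta_\pi)$ for all $\mu$,
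and put $J_\ep=\int\lambda^\ep\|\gamma\|^2\,\rd P$. If $\ep\geq0$ and
$\int\lambda^\ep\|S\|^2\,\rd P<\infty$, then $J_\ep<\infty$ and
\begin{equation}\label{key}
 J_\ep\leq2\int\lambda^{\ep/2}\|\gamma\|\,\|V_\ep\|\,\rd P.
\end{equation}
\end{lem}

\begin{proof}
Under the prior $N_d(0,gI)$, the posterior of $\mu$ is
$N_d((1-\lambda)x,(1-\lambda)I)$. Hence, as in \citet{EM}, the Bayes risk of
any estimator $\delta$ is $d(1-\lambda)+E_g\|\delta(X)-(1-\lambda)X\|^2$. The
assumption on the risks therefore gives $E_g\|\gamma-S\|^2\leq E_g\|S\|^2$ for
every $g$, and so
\[
 \int\lambda^\ep\|\gamma-S\|^2\,\rd P\leq\int\lambda^\ep\|S\|^2\,\rd P<\infty.
\]
It follows that $J_\ep<\infty$, and we may expand the square to get
\[
 J_\ep\leq2\int\lambda^\ep\gamma^\T S\,\rd P
 =2\int\gamma^\T E[\lambda^\ep S\mid x]\,\rd P.
\]
Since $E[S\mid x]=0$, any function of $x$ may be subtracted from the weight
$\lambda^\ep$. In particular,
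\[
 E[\lambda^\ep S\mid x]=E[(\lambda^\ep-w^{-\ep})S\mid x]
 =E[\lambda^{\ep/2}V_\ep\mid x],
\]
and \eqref{key} follows.
\end{proof}

To prove admissibility it suffices to show that $J_0=0$ for every such
$\gamma$. Indeed, $\gamma$ then vanishes Lebesgue almost everywhere, and
$\delta_\pi+\gamma$ has the same risk as $\delta_\pi$. Note that the weighted
measure $\lambda^\ep\Pi(\rd g)$ is not required to be finite.

\subsection{Admissibility away from the boundary}\label{sec:general}
The case $\ep=0$ recovers Theorem 3.1 of \citet{MS} without any limiting
argument.

\begin{thm}\label{thm:general}
For any $d\geq1$ and any mixing measure $\Pi$ with $M_0<\infty$, the estimator
$\delta_\pi$ is admissible.
\end{thm}

By Part \ref{B3} of Lemma \ref{lem:family}, this applies to \eqref{family}
whenever $a<0$.

\begin{corollary}\label{cor:general}
Under the mixing density \eqref{family} with $a<0$, the estimator $\delta_\pi$
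is admissible.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The posterior variance of $\lambda$ is at most $E[\lambda^2\mid x]$, so
\[
 \int\|S\|^2\,\rd P\leq\int\lambda^2w\,\rd P=\int\lambda Y\,\rd P=d\,M_0<\infty.
\]
As $V_0=0$, Lemma \ref{lem:blyth} gives $J_0=0$.
\end{proof}

\subsection{Admissibility on the boundary}\label{sec:boundary}
There remains the case $a=0$, $c\leq1$, which includes Stein's prior
($a=b=c=0$). It is covered by the following result, proved in Appendix
\ref{sec:proof}.

\begin{thm}\label{thm:boundary}
Let $d\geq3$. For any mixing measure $\Pi$ with
\begin{equation}\label{growth}
 \liminf_{\ep\downarrow0}\ep^2M_\ep<\infty,
\end{equation}
the estimator $\delta_\pi$ is admissible.
\end{thm}

In \eqref{family}, $a=0$ forces $d\geq3$. If also $c\leq1$, then \eqref{growth}
holds by Part \ref{B3} of Lemma \ref{lem:family}.

\begin{corollary}\label{cor:boundary}
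Under the mixing density \eqref{family} with $a=0$, $b>-1$ and $c\leq1$, the
estimator $\delta_\pi$ is admissible.
\end{corollary}

This contains Theorem 3.2 of \citet{MS}, where $b\geq0$. Corollaries
\ref{cor:inad}, \ref{cor:general} and \ref{cor:boundary} together prove Theorem
\ref{thm:main}.

\begin{remark}
Condition \eqref{growth} imposes no regularity on $\Pi$. For example, it holds
for the measure with mass $n2^n$ at $g=2^n$, $n\geq1$. The exponent $2$ cannot
be increased: for $a=b=0$ and any $c>1$ we have
$M_\ep=\int_0^\infty e^{-\ep z}(z+1)^c\,\rd z=O(\ep^{-1-c})$, while
$\delta_\pi$ is inadmissible.
\end{remark}

\section{Concluding remarks}
We have proved Brown's test for every member of the family \eqref{family},
without Brown's theorem, a Tauberian theorem or any asymptotic expansion. The
admissibility half never estimates the marginal density or differentiates the
mixing density. The parameters $a$, $b$ and $c$ enter it only through the size
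of $M_\ep$. In the terminology of \citet{BH}, a growth condition alone is
sufficient for scale mixtures of normals, and no flatness condition is needed.
The argument relies on the mixture representation \eqref{prior}, and does not
give Brown's theorem for general priors.

\appendix

\section{Proof of Theorem \ref{thm:boundary}}\label{sec:proof}

\subsection{A chi-square moment bound}
We first show that there is a constant $C_d<\infty$, depending only on
$d\geq3$, such that for $0<\ep\leq1/8$,
\begin{equation}\label{moment}
 \int\lambda^\ep\|S\|^2\,\rd P\leq C_dM_\ep,\qquad
 \int\|V_\ep\|^2\,\rd P\leq64C_d\,\ep^2M_\ep.
\end{equation}
Let $B=Y^{1/8}+Y^{-1/8}$. Then $Y^{\pm\ep}\leq B$, and convexity of $\sinh$ on
$[0,\infty)$ gives
\[
 (Y^{\ep/2}-Y^{-\ep/2})^2\leq(8\ep)^2(Y^{1/16}-Y^{-1/16})^2\leq64\ep^2B.
\]
Since $\lambda^\ep=w^{-\ep}Y^\ep$ and
$\|V_\ep\|^2=w^{-\ep}(Y^{\ep/2}-Y^{-\ep/2})^2\|S\|^2$, both parts of
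\eqref{moment} will follow from $\int w^{-\ep}B\|S\|^2\,\rd P\leq C_dM_\ep$.

Write $\bar Y=E[Y\mid x]$. As $Y$ and $\bar Y$ are positive,
\[
 wB\|S\|^2=B(Y-\bar Y)^2\leq BY^2+B\bar Y^2\leq B^2+\tfrac12(Y^4+\bar Y^4).
\]
Use Jensen's inequality $\bar Y^4\leq E[Y^4\mid x]$, and then
$w^{-1-\ep}=\lambda^{1+\ep}Y^{-1-\ep}\leq\lambda^{1+\ep}B/Y$. This gives
\[
 \int w^{-\ep}B\|S\|^2\,\rd P
 \leq\int w^{-1-\ep}(B^2+Y^4)\,\rd P
 \leq\int\lambda^{1+\ep}\frac{B(B^2+Y^4)}{Y}\,\rd P=C_dM_\ep,
\]
where $C_d$ is the mean of $B(B^2+Y^4)/Y$ under $Y\sim\chi^2_d$. This function
is a finite sum of powers of $Y$, the lowest exponent being $-11/8>-d/2$. Hence
$C_d<\infty$.

\subsection{Passage to the limit}
We show that $J_0$ is finite, and then use the same inequality again to show
that it is zero. This two-step device is borrowed from the proof of the
Liouville theorem of \citet{BCN}, as given by \citet{AC}.

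Let $\gamma$ be as in Lemma \ref{lem:blyth}. By \eqref{growth} and
\eqref{moment}, there are $K<\infty$ and a sequence $\ep\downarrow0$ along
which the lemma applies and $\int\|V_\ep\|^2\,\rd P\leq K$. By \eqref{key} and
the Cauchy--Schwarz inequality, $J_\ep\leq2(KJ_\ep)^{1/2}$, so $J_\ep\leq4K$.
Monotone convergence gives
\[
 J_0=\int\|\gamma\|^2\,\rd P=\lim J_\ep\leq4K.
\]
Now fix $\eta>0$. In \eqref{key}, use $\lambda\leq1$ and distinguish whether or
not $\|\gamma\|\leq\eta\|V_\ep\|$. We obtain
\[
 J_\ep\leq2\eta K
 +2\int\min\left\{\|\gamma\|\,\|V_\ep\|,\ \|\gamma\|^2/\eta\right\}\rd P.
\]
Since $V_\ep\to0$ pointwise and $\|\gamma\|^2$ is integrable, the last integral
tends to $0$ by dominated convergence. Thus $J_0\leq2\eta K$ for every
$\eta>0$, and $J_0=0$. \qed

\section{A lemma on the mixing density}\label{sec:lemma}

\begin{lem}\label{lem:family}
Let $\Pi$ have the density $\pi(g)=\pi(g;a,b,c)$ in \eqref{family}.
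\begin{enumerate}
\item\label{B1} There is $\kappa>0$ such that
$t^{d/2}m_\pi(t)\geq\kappa\,t\pi(t)$ for all $t\geq1$.
\item\label{B2} The integral $\int_1^\infty\rd g/\{g\pi(g)\}$ diverges if and
only if $a<0$, or $a=0$ and $c\leq1$.
\item\label{B3} If $a<0$, then $M_0<\infty$. If $a=0$ and $c\leq1$, then
$M_\ep=O(\ep^{-2})$ as $\ep\downarrow0$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Part \ref{B1}.} On $t\leq g\leq2t$, each of $g+1$, $g/(g+1)$ and
$\log(g+1)+1$ varies by a factor of at most $2$. Restricting \eqref{marginal}
to this interval gives
\[
 m_\pi(t)\geq(3t)^{-d/2}e^{-1/2}\,2^{-|a|-|b|-|c|}\,t\pi(t).
\]

\emph{Part \ref{B2}.} Put $z=\log(g+1)$. Since $1/2\leq g/(g+1)\leq1$ for
$g\geq1$, the integral lies between two positive multiples of
$\int_{\log2}^\infty e^{-az}(z+1)^{-c}\,\rd z$.

\emph{Part \ref{B3}.} Since $b>-1$, we have $\int_0^1\pi(g)\,\rd g<\infty$, and
the same substitution gives
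\[
 M_\ep\leq\int_0^1\pi(g)\,\rd g+2\int_0^\infty e^{(a-\ep)z}(z+1)^c\,\rd z.
\]
The last integral is finite at $\ep=0$ if $a<0$. It is at most
$\ep^{-2}+\ep^{-1}$ if $a=0$ and $c\leq1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ambrosio and Cabr\'e(2000)]{AC}
Ambrosio, L. and Cabr\'e, X. (2000). Entire solutions of semilinear elliptic
equations in $\mathbb{R}^3$ and a conjecture of De Giorgi.
\emph{J. Amer. Math. Soc.} \textbf{13} 725--739.

\bibitem[Berestycki, Caffarelli and Nirenberg(1997)]{BCN}
Berestycki, H., Caffarelli, L. and Nirenberg, L. (1997). Further qualitative
properties for elliptic equations in unbounded domains.
\emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)} \textbf{25} 69--94.

\bibitem[Blyth(1951)]{Blyth}
Blyth, C. R. (1951). On minimax statistical decision procedures and their
admissibility. \emph{Ann. Math. Statist.} \textbf{22} 22--42.

\bibitem[Brown(1971)]{Brown}
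Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble
boundary value problems. \emph{Ann. Math. Statist.} \textbf{42} 855--903.

\bibitem[Brown and Hwang(1982)]{BH}
Brown, L. D. and Hwang, J. T. (1982). A unified admissibility proof. In
\emph{Statistical Decision Theory and Related Topics III}, Vol.~1, 205--230.
Academic Press, New York.

\bibitem[DasGupta and Strawderman(1997)]{DS}
DasGupta, A. and Strawderman, W. E. (1997). All estimates with a given risk,
Riccati differential equations and a new proof of a theorem of Brown.
\emph{Ann. Statist.} \textbf{25} 1208--1221.

\bibitem[Efron and Morris(1973)]{EM}
Efron, B. and Morris, C. (1973). Stein's estimation rule and its
competitors---an empirical Bayes approach.
\emph{J. Amer. Statist. Assoc.} \textbf{68} 117--130.

\bibitem[Maruyama(2009)]{Maruyama}
Maruyama, Y. (2009). An admissibility proof using an adaptive sequence of
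smoother proper priors approaching the target improper prior.
\emph{J. Multivariate Anal.} \textbf{100} 1845--1853.

\bibitem[Maruyama, Kubokawa and Strawderman(2023)]{MKS}
Maruyama, Y., Kubokawa, T. and Strawderman, W. E. (2023).
\emph{Stein Estimation}. SpringerBriefs in Statistics. Springer, Singapore.

\bibitem[Maruyama and Strawderman(2021)]{MS}
Maruyama, Y. and Strawderman, W. E. (2021). A review of Brown 1971
(in)admissibility results under scale mixtures of Gaussian priors.
arXiv:2110.01945.

\bibitem[Maruyama and Takemura(2008)]{MT}
Maruyama, Y. and Takemura, A. (2008). Admissibility and minimaxity of
generalized Bayes estimators for spherically symmetric family.
\emph{J. Multivariate Anal.} \textbf{99} 50--73.

\bibitem[Stein(1981)]{Stein}
Stein, C. M. (1981). Estimation of the mean of a multivariate normal
distribution. \emph{Ann. Statist.} \textbf{9} 1135--1151.

\end{thebibliography}

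\end{document}
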